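# Multi-Hyperplane Machines Can Be Doubly Exponentially Smaller than LVQ Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-hyperplane Machine (MM) and Learning Vector Quantization (LVQ) are winner-take-all classifiers whose similarity has been used to carry training ideas from one to the other. Every LVQ model is an MM with bias terms of the same size. In this paper we show that the reverse conversion, with prototypes in the original feature space, has a worst-case cost that is doubly exponential in the dimension. For every $D\ge2$ we construct a training set in $\mathbb R^D$ that is fitted by fewer than $6D$ hyperplanes, while every Euclidean LVQ model with at most $2^{2^{D-1}-D-4}$ prototypes has error above $2^{-D-3}$. When LVQ may also learn a global Mahalanobis metric, we obtain bounds in both directions. Fitting the data of a $k$-hyperplane MM takes $k^{\Theta(2^D)}$ prototypes in the worst case, for $k\ge36D^{10}$. For fixed $D$, fitting labels determined by $n$ halfspaces takes $\Theta(n^{2^D-1})$ prototypes in the worst case. The hard data sets are built from distorted checkerboards, and have extremely unequal feature scales and very small margins.

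## 1. Introduction

An MM (Aiolli & Sperduti, 2005) gives each class several linear scores and predicts with the largest one. It can be trained online at a cost close to that of a linear classifier (Wang et al., 2011). LVQ (Kohonen, 1995) predicts with the nearest of several labeled prototypes, and its later variants also learn feature weights (Hammer & Villmann, 2002) or a full metric (Schneider et al., 2009). Djuric et al. (2020) showed that an MM can fit any consistent training set, and that the margins of the two models differ only by a term involving prototype norms. They used this correspondence to adapt the growth strategy of Fritzke (1995) to MMs, and tested the result on checkerboard data. Their analysis leaves open whether the two models need comparable sizes for the same task.

The number of prototypes needed for a polyhedral concept was studied by Salzberg et al. (1995). Bishop (2016) proved that $O(n^{2.5})$ suffice for a planar boundary with $n$ edges. The standard quadratic examples in this area use thin parallel strips that force points to be copied (see also Edelsbrunner & Tan, 1993). Other work treats concentric circles (Sucholutsky & Schonlau, 2020) and Boolean functions (Hajnal et al., 2022; Anthony, 2026), for which $2^D$ prototypes always suffice. The cells of an MM form a power diagram, which is a section of a higher-dimensional Voronoi diagram (Aurenhammer, 1987), and DiCicco et al. (2025) prove a related equivalence on the Boolean cube. These last results need extra coordinates. We know of no earlier doubly exponential lower bound in the original space.

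In this paper we prove such a bound and show that it survives metric learning. We also give a construction that matches its exponent exactly for polyhedral concepts, and up to a constant factor for MMs. The main observation is that under very unequal feature scales an accurate nearest-prototype rule must respect the class boundaries, the projections of their intersections, the projections of the intersections of those, and so on. These are the hyperplanes of a cylindrical decomposition (Collins, 1975), which can be doubly exponentially large (Davenport & Heintz, 1988; Brown & Davenport, 2007). The degeneration of the metric that we use resembles the one by which Carlier et al. (2010) obtain triangular maps from optimal transport.

## 2. Preliminaries and background

In this section we define the two models and recall how they are related. A training set is a finite set of labeled points in $\mathbb R^D$. The *error* of a model is the fraction of examples it misclassifies, where a tie between classes counts as a mistake. A model *fits* the set if its error is zero. We write $x_{\le j}$ for the first $j$ coordinates of $x$.

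### 2.1. Multi-hyperplane Machines

An MM with $k$ hyperplanes consists of labeled affine scores $w_i^\top x+b_i$, $i=1,\dots,k$, and predicts the label of the largest score. We include bias terms, as in the tangent construction of Djuric et al. (2020). An invertible affine change of features does not affect the number of hyperplanes needed.

A training set is *$n$-polyhedral* if its labels are determined by the signs of $n$ affine functions that vanish at no example. A set fitted by an MM with $k\ge2$ hyperplanes is $\binom k2$-polyhedral: perturb the biases to remove all ties, and take the differences of the scores.

The *parity labeling* of a finite set of distinct hyperplanes is the sign of the product of their defining functions. A *checkerboard with $m$ cuts* in $\mathbb R^D$ consists of the hyperplanes
$$a_i(x)=s,\qquad i=1,\dots,D,\quad s=0,\dots,m-1,$$
with the parity labeling, where the $a_i$ are independent linear forms. Its outer cells are unbounded.

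### 2.2. Learning Vector Quantization

An LVQ model consists of labeled prototypes $\mu_i\in\mathbb R^D$ and one positive definite matrix $\Lambda$, its *metric*. It predicts the label of the prototype minimizing
$$d(x,\mu_i)=(x-\mu_i)^\top\Lambda(x-\mu_i).$$
The model is *Euclidean* if $\Lambda=I$. Singular metrics add nothing, because they can be perturbed without losing any correctly classified example.

Dropping the common term $x^\top\Lambda x$ turns an LVQ model into an MM of the same size. Conversely, append a zero feature to the data and set
$$\mu_i=\big(w_i,\sqrt{C-2b_i-\|w_i\|^2}\big)$$
for a large $C$. Then $\|(x,0)-\mu_i\|^2=\|x\|^2+C-2(w_i^\top x+b_i)$, so $k$ prototypes reproduce the MM.

This conversion places prototypes outside the affine hull of the data. Prototypes initialized in that hull never leave it under the classical updates $\mu\leftarrow\mu\pm\alpha(x-\mu)$, or under insertion between existing prototypes. We therefore study prototypes in the original space $\mathbb R^D$.

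## 3. Representability of LVQ models

We first show that, with feature weights, the number of prototypes can be bounded independently of the sample size and the margin.

**Theorem 1.** *Every $n$-polyhedral training set in $\mathbb R^D$, $n\ge1$, is fitted by an LVQ model with a diagonal metric and at most $2^Dn^{2^D-1}$ prototypes. In particular, $k^{2^{D+1}}$ prototypes suffice for a set fitted by an MM with $k$ hyperplanes.*

*Proof.* Call a hyperplane of $\mathbb R^j$ a *graph* if it has the form $x_j=\ell(x_{\le j-1})$, and identify it with the affine function $\ell$. Let $\mathcal A_D$ contain the given hyperplanes. Let $\mathcal A_{j-1}$ contain the members of $\mathcal A_j$ that are not graphs, viewed in $\mathbb R^{j-1}$, and the hyperplanes $\{\ell=\ell'\}$ for non-parallel graphs $\ell,\ell'\in\mathcal A_j$. Then $|\mathcal A_j|\le n^{2^{D-j}}$. After a small generic translation of $\mathcal A_D$, no projected example $x_{\le j}$ lies on a member of $\mathcal A_j$.

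We build a diagonal metric and a finite set $P_j$ in $\mathbb R^j$ with the following property. For each example $x$, every point of $P_j$ nearest to $x_{\le j}$ lies strictly on the same side as $x_{\le j}$ of all members of $\mathcal A_j$. We start from the single point of $\mathbb R^0$, and at each stage discard points that are nearest to no example.

Fix $q\in P_{j-1}$. If $\mathcal A_j$ has no graphs, replace $q$ by $(q,0)$. Otherwise, order the graphs so that $\ell_1(q)<\dots<\ell_g(q)$. By induction, the same strict order holds at every projected example to which $q$ is nearest. For a small $\delta>0$, let $\zeta_1<\dots<\zeta_{2g}$ be the numbers $\ell_s(q)\pm\delta$, and let
$$(\beta_1,\dots,\beta_{2g-1})=\Big(\ell_1,\tfrac{\ell_1+\ell_2}2,\ell_2,\dots,\ell_g\Big).$$
Thus $\beta_r(q)=(\zeta_r+\zeta_{r+1})/2$. Using the inner product already constructed on $\mathbb R^{j-1}$, choose vectors $\xi_r$ with
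$$\langle\xi_{r+1}-\xi_r,v\rangle=-(\zeta_{r+1}-\zeta_r)\big(\beta_r(q+v)-\beta_r(q)\big)\quad\text{for all }v.$$
Give coordinate $j$ the weight $\theta>0$, and replace $q$ by the $2g$ points $(q+\theta\xi_r,\zeta_r)$. The squared distance from $(u,z)$ to the $r$-th point is $d(u,q)+\theta F_r+O(\theta^2)$, where
$$F_r=(z-\zeta_r)^2-2\langle\xi_r,u-q\rangle,\qquad F_r-F_{r+1}=2(\zeta_{r+1}-\zeta_r)\big(z-\beta_r(u)\big).\tag{1}$$

Let $(u,z)$ be a projected example. For small $\theta$, each of its nearest points comes from a $q$ nearest to $u$ and an index $r$ minimizing $F_r$. By (1), $\beta_{r-1}(u)\le z\le\beta_r(u)$, with $\beta_0=-\infty$ and $\beta_{2g}=\infty$. Hence $(u,z)$ and $(q,\zeta_r)$ lie strictly on the same side of every graph. The induction hypothesis covers the other members of $\mathcal A_j$. These finitely many strict inequalities survive the shift $\theta\xi_r$ when $\theta$ is small.

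Label each point of $P_D$ as the examples to which it is nearest. We have $|P_D|\le\prod_j2n^{2^{D-j}}=2^Dn^{2^D-1}$. Taking $n\le k^2/2$ gives the last claim. □

## 4. Separation between MM and LVQ models

The repeated squaring in the preceding proof cannot be avoided, even if some errors are allowed. Define
$$\varepsilon_D=2^{-D-3},\qquad \varepsilon_D'=\frac{\varepsilon_D}{D^3\,D!}.$$

### 4.1. Results on the checkerboard data

**Theorem 2.** *Let $D,m\ge2$ and $N=2^{-D-3}m^{2^D-1}$.*

*(a) There is a training set in $\mathbb R^D$, labeled by a checkerboard with $m$ cuts, on which every Euclidean LVQ model with at most $N$ prototypes has error above $\varepsilon_D$.*

*(b) There is a binary $2D^4m$-polyhedral training set in $\mathbb R^D$ on which every LVQ model with at most $N$ prototypes, under any metric, has error above $\varepsilon'_D$.*

The proof is in Appendix D. An axis-parallel checkerboard is represented by $(m+1)^D$ prototypes, so by affine invariance every checkerboard is represented by that many MM hyperplanes. For Euclidean LVQ, a linear distortion can raise the requirement to order $m^3$ in the plane, $m^7$ in three dimensions, and $m^{15}$ in four. In geometric terms, a Voronoi diagram whose cell boundaries cover $Dm$ given hyperplanes may need more than $2^{-D-3}m^{2^D-1}$ sites.

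### 4.2. Results on data fitted by small MMs

By using one coordinate to store the cuts of a checkerboard in separate layers, we obtain a much smaller MM.

**Theorem 3.** *Let $D,m\ge2$ and $N=2^{-D-4}m^{2^{D-1}}$.*

*(a) There is a binary training set in $\mathbb R^D$, fitted by an MM with $3(D-1)m+1$ hyperplanes, on which every Euclidean LVQ model with at most $N$ prototypes has error above $\varepsilon_D$.*

*(b) There is a binary training set in $\mathbb R^D$, fitted by an MM with at most $3D^5m$ hyperplanes, on which every LVQ model with at most $N$ prototypes, under any metric, has error above $\varepsilon'_D$.*

This is also proved in Appendix D. For example, some ten-dimensional data set is fitted by 55 hyperplanes but needs more than $2^{498}$ Euclidean prototypes. By Section 2.2, 55 prototypes suffice once they may use an eleventh coordinate on which all the data vanish.

**Corollary 4.** *Allow LVQ to choose its metric, and let $D\ge2$. For fixed $D$, the worst-case number of prototypes needed to fit an $n$-polyhedral training set is $\Theta(n^{2^D-1})$. For $k\ge36D^{10}$, the worst-case number for sets fitted by an MM with $k$ hyperplanes lies between $k^{2^{D-3}}$ and $k^{2^{D+1}}$.*

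*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, use Theorem 2(b) with $m=\lfloor n/(2D^4)\rfloor$ and Theorem 3(b) with $m=\lfloor k/(3D^5)\rfloor\ge\sqrt k$. In the second case, note that $2^{D+4}\le k^{2^{D-3}}$. □

The hard sets have very small margins, and some such condition is necessary. Suppose the data have diameter one and differently labeled examples are at distance at least $\gamma$. Then a maximal $\gamma$-separated subset fits the data with at most $(1+2/\gamma)^D$ prototypes.

## 5. Construction of the hard data sets

In this section we describe the three components of the lower bounds. Their proofs are in Appendices A–C.

### 5.1. Eliminating coordinates

Let $\mathcal A$ be a finite set of hyperplanes in $\mathbb R^D$, and let $\mathcal E_D$ be the set of its graphs. For $j<D$, let $\mathcal E_j$ consist of the graphs in $\mathbb R^j$ that can be written as $\{\ell=\ell'\}$ with $\ell,\ell'\in\mathcal E_{j+1}$.

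A *ladder* is a choice, for each $j$, of $s_j\ge2$ distinct parallel members of $\mathcal E_j$. Viewed in $\mathbb R^D$, these hyperplanes cut out $G=\prod_j(s_j-1)$ bounded parallelepipeds, which we call *boxes*. A point belongs to at most $2^D$ closed boxes.

**Lemma 5.** *For $d\ge1$ and $m\ge2$, some checkerboard with $m$ cuts in $\mathbb R^d$ has, for every ordering of the coordinates, a ladder with at least $m^{2^d-1}/4$ boxes.*

### 5.2. Placing the examples

A *bracket* of level $j$ over $u\in\mathbb R^{j-1}$ is a pair $\ell^-,\ell^+\in\mathcal E_j$ with $\ell^-(u)<\ell^+(u)$. Its *sides* are the affine functions $h^-=x_j-\ell^-$ and $h^+=\ell^+-x_j$. Its *width* is the function $h^-+h^+=\ell^+-\ell^-$. We *probe* a bracket as follows.

- If $j=D$, output the two points $(u,\ell^-(u))$ and $(u,\ell^+(u))$.
- If $j<D$, draw $z$ uniformly between $\ell^-(u)$ and $\ell^+(u)$. Both sides are positive at $(u,z)$. By the definition of $\mathcal E_j$, each side is a positive multiple of the width of a bracket of level $j+1$ over $(u,z)$. Fix one such *child* for each side, and probe both children.

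Probing a bracket of level $j$ outputs $2^{D-j+1}$ points.

Now choose a box uniformly, and a point $x$ uniformly in it. For each $j$, the box supplies a bracket of level $j$ over $x_{\le j-1}$. Probe it, using $x_j$ as its first draw when $j<D$. This experiment outputs $2^{D+1}-2$ *probe points*. They lie on graphs in $\mathcal A$, within a fixed bounded set.

The *twins* of a probe point $p$ are $p\pm te_D$. Let $\nu_t$ be the distribution of a random twin of a uniformly chosen probe point, with the parity label of $\mathcal A$. For small $t>0$ this label is defined almost surely.

Call a sequence of metrics *graded* if their quadratic forms can be written as
$$\sum_{j=1}^D\lambda_j(Uv)_j^2,\qquad\text{with }U\to I\text{ and }\lambda_{j+1}/\lambda_j\to0\text{ for all }j<D.\tag{2}$$

**Lemma 6.** *Let $D\ge2$, and let the ladder have $G$ boxes. Consider a sequence $t\to0$ and LVQ models with graded metrics and at most $2^{-D-1}G$ prototypes. Their errors under $\nu_t$ have lower limit at least $1/(2^{D+3}-8)$.*

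The prototypes in this lemma are unrestricted, and may escape to infinity at any rate.

### 5.3. Learned metrics

A learned metric can undo one distortion. The next lemma shows that it cannot undo several at once. Let $S_t=\operatorname{diag}(t,t^2,\dots,t^D)$.

**Lemma 7.** *For $D\ge2$ there is $t_0>0$ with the following property. For every $0<t<t_0$ and every metric $\Lambda$, there are $r\in\{1,\dots,D^3\}$ and an ordering $\pi$ of the coordinates such that*
$$v^\top S_t^r\Lambda S_t^rv=\sum_{j=1}^D\lambda_j\Big(v_{\pi(j)}+\sum_{l>j}\alpha_{jl}v_{\pi(l)}\Big)^2,\tag{3}$$
*where $|\alpha_{jl}|\le t$ and $0<\lambda_{j+1}\le t^2\lambda_j$.*

## 6. Conclusion

We showed that the correspondence between MM and LVQ does not extend to model size. In the original feature space, replacing biased hyperplanes by prototypes can require a doubly exponential increase, even with a learned global metric. For polyhedral data and learned metrics the optimal exponent is exactly $2^D-1$.

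For MM data in fixed dimension, we have only placed the exponent of $k$ between $2^{D-1}$ and $2^{D+1}$. Our upper bound uses feature weights, so the Euclidean worst case may be larger still. Models with a separate metric for each prototype are not covered.

## Appendix

### A. Proof of Lemma 5

Given linear forms $a_1,\dots,a_d$, put $a_{d,i}=a_i$ and $T_{d,i}=\{0,\dots,m-1\}$. Let $c_{j,i}$ be the coefficient of $x_j$ in $a_{j,i}$. For $1\le i<j$ define
$$a_{j-1,i}=c_{j,i+1}a_{j,i}-c_{j,i}a_{j,i+1},$$
$$T_{j-1,i}=\{c_{j,i+1}s-c_{j,i}s' : s\in T_{j,i},\ s'\in T_{j,i+1}\}.$$
Write $M_j=m^{2^{d-j}}$. Call the forms *good* if $c_{j,i}\ne0$ and $|T_{j,i}|=M_j$ for all $1\le i\le j\le d$.

For good forms, downward induction shows that $\{a_{j,i}=s\}\in\mathcal E_j$ for all $s\in T_{j,i}$. The $a_i$ are independent, since their span contains the triangular system $a_{1,1},\dots,a_{d,1}$. The families with $i=1$ form a ladder with
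$$G=\prod_j(M_j-1)\ge m^{2^d-1}\prod_{l\ge0}\big(1-2^{-2^l}\big)\ge m^{2^d-1}/4 .$$

To see that good forms exist, define upward
$$\tilde a_{j,1}=x_j,\qquad \tilde a_{j,i+1}=(\tilde a_{j-1,i}-\tilde a_{j,i})/M_j\quad(1\le i<j),$$
and take $a_i=\tilde a_{d,i}$. The coefficient of $x_j$ in $\tilde a_{j,i}$ is $(-1/M_j)^{i-1}\ne0$, and $\tilde a_{j-1,i}=\tilde a_{j,i}+M_j\tilde a_{j,i+1}$. The combination that eliminates $x_j$ is unique up to scale, so each $a_{j,i}$ is a nonzero multiple of $\tilde a_{j,i}$.

The hyperplanes $\tilde a_{j,i}=s$ and $\tilde a_{j,i+1}=s'$ meet over $\tilde a_{j-1,i}=s+M_js'$. As $s$ and $s'$ range over $\{0,\dots,M_j-1\}$, this offset ranges over $\{0,\dots,M_{j-1}-1\}$. Hence these forms are good.

Being good means that finitely many polynomials in the coefficients of the $a_i$ do not vanish. The example shows that none of them is identically zero. Therefore almost every choice of forms is good for all $d!$ orderings at once. □

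### B. Proof of Lemma 6

Apply the map $U$ of (2) to all examples and prototypes. The metric becomes diagonal, and the twins of a probe point still converge to that point. Merging coincident prototypes does not increase the error.

For $i\ne i'$, let $b^t_{ii'}$ be the affine function $d(\cdot,\mu_{i'})-d(\cdot,\mu_i)$, scaled by a positive factor so that its coefficient vector, including the constant term, has length one. Its linear part is a positive multiple of
$$\big(\lambda_l(\mu_i-\mu_{i'})_l\big)_{l=1}^D.\tag{4}$$
Pass to a subsequence along which:

- the error tends to its lower limit, and the number of prototypes is constant;
- each prototype either converges or tends to infinity;
- each $b^t_{ii'}$ converges to a nonzero affine function $b_{ii'}=-b_{i'i}$.

All asymptotic notation refers to this subsequence, and norms are Euclidean. Let
$$V_i=\{x:b_{ii'}(x)\ge0\text{ for all }i'\ne i\}.$$
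If $x_t\to x$ and $\mu_i$ is nearest to $x_t$ for infinitely many $t$, then $x\in V_i$. We use the following terms for a prototype $i$.

- It *appears over* $u\in\mathbb R^j$ if $V_i$ contains a point $x$ with $x_{\le j}=u$.
- It is *$j$-tame* if $\|\mu_i\|=O(1+\|(\mu_i)_{\le j}\|)$. Thus $0$-tame means bounded.
- It *obeys* an affine function $h$ if $h(\mu_i)\ge-o(1+\|\mu_i\|)$.

Since $b^t_{ii'}(\mu_i)>0$, prototype $i$ obeys every $b_{ii'}$.

For $1\le j<D$, call $u\in\mathbb R^j$ *generic* if no $b_{ii'}$ that depends only on the first $j$ coordinates vanishes at $u$. When $j=D-1$, we also require for each $\ell\in\mathcal E_D$ that the graph of $\ell$ is the only hyperplane through $(u,\ell(u))$ among the members of $\mathcal A$ and the sets $\{b_{ii'}=0\}$. Non-generic points form a null set. Every point of $\mathbb R^j$, $1\le j<D$, drawn in the experiment has a density, so almost surely all of them are generic.

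**Claim 1.** *If $i$ and $i'$ appear over a generic $u\in\mathbb R^j$, then*
$$\|(\mu_i-\mu_{i'})_{\le j}\|=o(\sigma),\qquad\text{where }\sigma=1+\|\mu_i\|+\|\mu_{i'}\|.$$
*If in addition $i'$ is $j$-tame, then $\sigma=O(1+\|\mu_i\|)$.*

*Proof.* Assume $i\ne i'$. The function $b_{ii'}$ is nonnegative at one point over $u$ and nonpositive at one. By genericity it must depend on some coordinate $l>j$. The corresponding coefficient of $b^t_{ii'}$ stays away from zero, while all coefficients are bounded. By (4), for each $a\le j$,
$$|(\mu_i-\mu_{i'})_a|=O(\lambda_l/\lambda_a)\,|(\mu_i-\mu_{i'})_l|=o(\sigma).$$
If $i'$ is $j$-tame, this gives $\|\mu_{i'}\|=O(1+\|\mu_i\|)+o(\sigma)$, and the second statement follows. □

Say that a probe point *passes* if both its twins are classified correctly for infinitely many $t$. A *witness* for a bracket of level $j$ over $u$ is a prototype that appears over $u$, is $(j-1)$-tame, and obeys both sides. A witness also obeys the width.

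**Claim 2.** *If all points output by probing a bracket pass, then the bracket has a witness. For $j<D$, the witness can be chosen to appear over $(u,z)$, where $z$ is the first draw.*

*Proof.* First let $j=D$. The twins of a passing point $p=(u,\ell(u))$ have opposite labels for small $t$. Hence $p\in V_i\cap V_{i'}$ for some $i\ne i'$, and $b_{ii'}(p)=0$. By genericity, $b_{ii'}$ is a nonzero multiple of $x_D-\ell$. So one of these two prototypes obeys $x_D-\ell$, and the other obeys $\ell-x_D$.

Apply this to both output points. We obtain a prototype $i$ that obeys $h^-$ with $(u,\ell^-(u))\in V_i$, and a prototype $i'$ that obeys $h^+$ with $(u,\ell^+(u))\in V_{i'}$. If $i\ne i'$, then $b_{ii'}$ is nonnegative at the lower point and nonpositive at the upper point. Its coefficient of $x_D$ is nonzero by genericity, and so is negative. By (4), eventually $(\mu_i)_D\le(\mu_{i'})_D$. This also holds if $i=i'$.

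With $v=(\mu_i)_{\le D-1}$, Claim 1 now gives
$$\ell^-(v)-o(\sigma)\le(\mu_i)_D\le(\mu_{i'})_D\le\ell^+(v)+o(\sigma).$$
It follows that $\sigma=O(1+\|v\|)+o(\sigma)$, so $\sigma=O(1+\|v\|)$. Therefore $i$ is $(D-1)$-tame and obeys both sides.

Now let $j<D$. By downward induction the two children have witnesses $i$ and $i'$. Both appear over $(u,z)$ and are $j$-tame, and they obey $h^-$ and $h^+$ respectively. The function $h^+$ depends only on the first $j$ coordinates, so Claim 1 shows that $i$ obeys $h^+$ too. Obeying both sides gives
$$|(\mu_i)_j|\le O(1+\|(\mu_i)_{\le j-1}\|)+o(1+\|\mu_i\|).$$
Together with $j$-tameness, this shows that $i$ is $(j-1)$-tame. □

**Claim 3.** *If all probe points of the experiment pass, some prototype converges to a point of the chosen closed box.*

*Proof.* Let $x$ be the point drawn in the box, and let $i_j$ be the witness from Claim 2 for its bracket of level $j$. We show by induction that $\mu_{i_j}$ converges to a point satisfying the box inequalities of levels $1,\dots,j$.

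For $j=1$, the witness is bounded and obeys both sides. For $j>1$, both $i_{j-1}$ and $i_j$ appear over $x_{\le j-1}$, and $i_j$ is $(j-1)$-tame. By Claim 1, $\mu_{i_j}$ is bounded, and its first $j-1$ coordinates have the same limits as those of $\mu_{i_{j-1}}$. It also obeys the two sides of level $j$. The case $j=D$ proves the claim. □

At most $2^D\cdot2^{-D-1}G=G/2$ closed boxes contain the limit of a prototype. So with probability at least $1/2$, one of the $2^{D+1}-2$ probe points does not pass. Such a point has a misclassified twin for all sufficiently small $t$ in the subsequence. By Fatou's lemma, the lower limit of the error is at least
$$\frac12\cdot\frac1{2^{D+1}-2}\cdot\frac12=\frac1{2^{D+3}-8}.\qquad\square$$

### C. Proof of Lemma 7

For each $r$, repeatedly complete the square in $S_t^r\Lambda S_t^r$, always on a variable with the largest remaining diagonal coefficient. This is the pivoted Cholesky factorization. It gives (3) with an ordering $\pi_r$ and with
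$$|\alpha_{jl}|\le1,\qquad\lambda_1\ge\dots\ge\lambda_D>0.\tag{5}$$
The product $\lambda_1\cdots\lambda_j$ is the principal minor on $I_{r,j}=\{\pi_r(1),\dots,\pi_r(j)\}$. By (5) and the Cauchy–Binet formula, every principal minor of size $j$ is at most $C$ times this one, where $C\ge1$ depends only on $D$. Put $t_0=1/C$.

Let $\omega(I)=\sum_{a\in I}a$. The minor on $I$ at scale $r$ equals $t^{2r\omega(I)}$ times that of $\Lambda$. For $r<r'$, compare the minors on $I_{r,j}$ and $I_{r',j}$ at both scales and multiply the two inequalities. This gives
$$t^{2(r'-r)(\omega(I_{r,j})-\omega(I_{r',j}))}\le C^2.$$
Since $t<1/C$, it follows that $\omega(I_{r',j})\le\omega(I_{r,j})$.

The numbers $\omega(I_{r,j})$ determine $\pi_r$. As each is monotone in $r$, two scales with the same sum
$$\sum_j\omega(I_{r,j})=\sum_j(D+1-j)\pi_r(j)$$
have the same ordering. This integer takes at most $(D^3-D)/6+1<D^3/2$ values. Hence three scales $r_1<r_2<r_3$ share an ordering $\pi$.

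For a fixed ordering the factorization (3) is unique. Increasing $r$ by one multiplies $\alpha_{jl}$ by $t^{\pi(l)-\pi(j)}$, and multiplies $\lambda_{j+1}/\lambda_j$ by $t^{2(\pi(j+1)-\pi(j))}$. These exponents are nonzero. Apply (5) at $r_1$ when the exponent is positive, and at $r_3$ when it is negative. This gives the required bounds at $r=r_2$. □

### D. Proofs of Theorems 2 and 3

**The arrangements.** For Theorem 2, take the checkerboard of Lemma 5 with $d=D$. Its ladders satisfy $2^{-D-1}G\ge N$.

For Theorem 3, take the checkerboard with $d=D-1$. List its $J=(D-1)m$ defining functions $a_i-s$ as $g_1,\dots,g_J$, with $g_c=a_1-(c-1)$ for $c\le m$. For a small $\eta\in(0,1)$, let $\mathcal A$ consist of the graphs
$$x_D=c\pm\eta\, g_c(x_{\le D-1}),\qquad c=1,\dots,J.\tag{6}$$
The two graphs with index $c$ meet over $\{g_c=0\}$, so $\mathcal E_{D-1}$ contains the checkerboard. Extend its ladder by the $m$ parallel graphs $x_D=c+\eta g_c$, $c\le m$. Then
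$$G\ge(m-1)\,m^{2^{D-1}-1}/4\ge m^{2^{D-1}}/8,$$
and again $2^{-D-1}G\ge N$.

When probing, choose children below level $D$ from the families generated by the checkerboard, and children of level $D$ from the pairs (6). The first $D-1$ coordinates of all examples then lie in a bounded set that does not depend on $\eta$. Fix $\eta$ so that $\eta|g_c|<1/2$ on this set, for all $c$ and all orderings of the first $D-1$ coordinates.

Consider the MM with negative scores
$$f_c=(2c+1)x_D-c(c+1),\qquad c=0,\dots,J,$$
and positive scores $\frac12(f_{c-1}+f_c)\pm\eta g_c$ for $c=1,\dots,J$. We have
$$\max(f_{c-1},f_c)=\tfrac12(f_{c-1}+f_c)+|x_D-c|,$$
and this is the largest negative score when $|x_D-c|<1/2$. So on our examples the MM predicts the positive class exactly when $|x_D-c|<\eta|g_c|$ for some $c$. This is the parity labeling of (6), up to the names of the classes. The MM has $3J+1$ hyperplanes.

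**Euclidean models.** Map $\nu_t$ by $S_t$. The Euclidean metric pulls back to $\sum_jt^{2j}v_j^2$, which is graded as $t\to0$. Let $e(t)$ be the infimum of the error over Euclidean models with at most $N$ prototypes. Applying Lemma 6 to nearly optimal models gives
$$\liminf_{t\to0}e(t)\ge\frac1{2^{D+3}-8}>\varepsilon_D.$$
Fix a small $t$ with $e(t)>\varepsilon_D$. The image under $S_t$ of a checkerboard is a checkerboard, and the image of an MM is an MM of the same size.

**Arbitrary metrics.** For each ordering $\pi$, let $\nu_t^\pi$ be the distribution built with the coordinates in that order. By Lemma 5, one arrangement serves all orderings in Theorem 2. In Theorem 3 we need $D$ arrangements, one for each choice of the last coordinate.

Map each arrangement, with its distributions, by $S_t^r$ for $r=1,\dots,D^3$. This produces $D^3$ or $D^4$ bounded blocks of data, respectively. For a large $L$, translate block number $b$ into the slab $|x_1-bL|\le L/4$. Take the uniform mixture of the $D^3D!$ resulting distributions, indexed by $(r,\pi)$.

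In Theorem 2, the labels are determined by the $Dm$ hyperplanes of each block and by hyperplanes separating consecutive slabs. There are at most $2D^4m$ in total.

In Theorem 3, add $K(2bLx_1-b^2L^2)$ to every score of the MM for block $b$, and pool all the scores. On block $b$, its added term exceeds that of any other block by at least $KL^2/2$. For large $K$ the pooled MM therefore classifies every block correctly. It has at most $D^4(3J+1)\le3D^5m$ hyperplanes.

Now take any sequence $t\to0$ and any LVQ models with at most $N$ prototypes. Along a subsequence, Lemma 7 returns the same pair $(r,\pi)$. After the corresponding translation and scaling are undone, the metrics are graded in the ordering $\pi$. Lemma 6 applies to this component, which has weight $1/(D^3D!)$. As before, for some small $t$ the infimum of the error over all such models exceeds $\varepsilon_D'$.

**Finite training sets.** For each label, the points misclassified by an LVQ model with at most $N$ prototypes form a Boolean combination of at most $N^2$ halfspaces. These error sets therefore have finite VC dimension, and their empirical frequencies converge uniformly to their probabilities (Vapnik & Chervonenkis, 1971). In each of the four cases above, the infimum of the error is strictly above the stated threshold. With positive probability the same holds for a sufficiently large sample, which is the required training set. □
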